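# Aggregate Moment Equilibrium in the First-Price Auction: A Short Existence Proof and the Convention It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the first-price auction model of Kasberger (2022), bidders know only the range of bids and the expected winning bid, and they minimize maximal loss. His main theorem states that an equilibrium with strictly increasing bids exists for every bounded, nondegenerate distribution of i.i.d. private values. We give a short, self-contained proof from Markov's inequality and the intermediate value theorem. As in the original calculations, bids are capped at the believed upper bound and a tie at that bound counts as lost. Some convention is needed: with unrestricted bids and uniform tie-breaking throughout, the statement fails in a two-value example. If a tie at the bound counts as won, an equilibrium exists without the cap, but its bidding function jumps at the highest value.

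## 1 Introduction

This paper simplifies the proof of Theorem 1 of Kasberger (2022). In his model, a bidder's information about her opponents' bids consists of three numbers: the lowest bid $l$, the expected winning bid $m$, and the highest bid $u$. She chooses a bid whose shortfall from the best possible payoff is smallest in the worst case. An *aggregate moment equilibrium* requires the resulting bids to reproduce the three numbers. The theorem asserts that there is such an equilibrium in which a particular bidding function, $\beta^{\mathrm{AGG}}$, is strictly increasing.

The original proof has four stages. A mass-shifting argument with five cases reduces the worst case to two-point distributions. Loss is then maximized over six configurations of the two points. Monotonicity of the bids is obtained by applying the implicit function theorem to three equations. Finally, $u$ is defined implicitly as a function of $m$, and a limit argument locates a fixed point.

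We replace these stages by two observations. First, Markov's inequality bounds the winning probability for all possible bid distributions at once, and the bounds give the maximal loss exactly. No optimization over distributions is needed. Second, the candidate equilibrium beliefs are explicit functions of a single winning probability. Two linear bounds on the bids show that the expected winning bid is below $m$ at one end of this family and above $m$ at the other. The proof takes no derivatives and yields the same bidding function and the same equilibrium as the original.

One qualification applies to both proofs. The original calculations discard bids above $u$ and evaluate the bid $u$ as if it lost ties. We state this as a convention and prove the theorem under it, with no further assumption (Theorem 1). It cannot simply be omitted: if all bids are allowed and all ties are split evenly, the theorem is false (Proposition 2). If instead a bidder expects the bid $u$ to win for sure, then all bids can be allowed, and an equilibrium exists in which only the highest type departs from $\beta^{\mathrm{AGG}}$ (Proposition 3). These two propositions are not used in the proof of the theorem.

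### 1.1 Related Literature

The closest work is Kasberger (2022), which contains the only earlier proof we know of. The model, the formula for $\beta^{\mathrm{AGG}}$, and the two-point worst cases are his. So are the ideas of balancing the losses from overbidding and underbidding and of reducing existence to a one-dimensional fixed point problem. We prove everything we use from that paper. The decision criterion goes back to Savage (1951), and Kasberger and Schlag (2024) apply it to a single bidder in a first-price auction.

Sharp tail bounds are a familiar tool in robust pricing (Roos et al., 2020). In particular, van Eck, Kleer, and van Leeuwaarden (2025) use upper and lower tail bounds to find the worst-case competitive ratio of a posted price, including when only the mean and the largest valuation are known. Our first step is in the same spirit, with a difference of payoffs in place of a ratio. Those papers take the moments as given, whereas here they are determined in equilibrium.

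## 2 The Model

We restate the model of Kasberger (2022) and then specify how the highest bid is treated.

### 2.1 Basics

There are $n\ge2$ risk-neutral bidders in a first-price auction with uniform tie-breaking. Their private values are i.i.d. with distribution $F$. The smallest and largest points of its support satisfy $0\le\underline v<\overline v<\infty$. Atoms and gaps are allowed. We write $V$ for the highest of the $n$ values and put $\alpha=(n-1)/n$.

Suppose the opponents' bids are i.i.d. with distribution function $B$. A bidder with value $v$ who bids $x$ earns $U(x)=(v-x)w(x)$, where the winning probability satisfies

$$B(x-)^{n-1}\le w(x)\le B(x)^{n-1}. \tag{1}$$

In particular, $w$ is nondecreasing. The *loss* of the bid $b$ against $B$ is $\sup_{x\ge0}U(x)-U(b)$.

### 2.2 Aggregate Moment Belief

A belief is a triple with $0\le l<m<u$. A distribution $B$ is *possible* if it is concentrated on $[l,u]$ and $\int x\,dB^n(x)=m$. The *maximal loss* $\Lambda(b|v)$ is the supremum of the loss of $b$ over all possible $B$.

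Except in Section 4 and its proofs, we adopt the following convention.

**Convention (C).** The bidder chooses her bid from $[0,u]$ and counts a tie at $u$ as lost, so that $w(u)=B(u-)^{n-1}$.

Kasberger (2022) does not list (C) as an assumption, but his calculations use it. His Appendix A.1 discards bids above $u$, and his Appendix A.3 evaluates the bid $u$ by the loss formula for bids below $u$.

### 2.3 Aggregate Moment Equilibrium

The theorem concerns equilibria in which all bidders share a strategy and a belief, so we define only those.

**Definition 1.** A bidding function $\beta$ and a belief $(l,m,u)$ form an *aggregate moment equilibrium* if

1. $\beta(v)$ minimizes $\Lambda(\cdot|v)$ for every $v\in\operatorname{supp}F$;
2. $\mathbb E[\max_i\beta(v_i)]=m$;
3. the infimum and supremum of $\beta$ on $\operatorname{supp}F$ are $l$ and $u$.

## 3 Existence of an Aggregate Moment Equilibrium

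We first solve the bidder's problem for a fixed belief and then find a consistent belief.

### 3.1 Optimal Bidding Function

Let $B$ be possible and let $Y$ have distribution $B^n$. Markov's inequality, applied to $u-Y$ and to $Y-l$, gives $B(x)^n\le(u-m)/(u-x)$ for $x<u$ and $1-B(x-)^n\le(m-l)/(x-l)$ for $x>l$. By (1),

$$
\begin{aligned}
w(x)&\le\overline w(x):=\Big(\frac{u-m}{u-x}\Big)^{\alpha}&&\text{for } l\le x<u,\\
w(x)&\ge\underline w(x):=\Big(\frac{x-m}{x-l}\Big)^{\alpha}&&\text{for } m\le x\le u.
\end{aligned}\tag{2}
$$

Both bounds increase in $x$. Put

$$p=\overline w(l)=\underline w(u)\in(0,1),\qquad \hat v=l+\frac{u-l}{1-p}.$$

The worst-case loss from overbidding will turn out to be $p(b-l)$, and that from underbidding will be

$$
L(b,v)=\begin{cases}\max\{(v-b)\overline w(b),\ v-m\}&\text{if } l\le b\le m,\\[2pt] (v-b)(1-\underline w(b))&\text{if } m\le b\le u.\end{cases}
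$$

The two branches agree at $b=m$. An optimal bid balances the two losses whenever this can be done.

**Proposition 1.** *Assume (C) and let $v\ge l$. If $v\le\hat v$, the equation*

$$p(b-l)=L(b,v) \tag{3}$$

*has a unique solution in $[l,u]$. Let $\beta(v)=\beta^{\mathrm{AGG}}(v|l,m,u)$ be this solution, and let $\beta(v)=u$ if $v>\hat v$. Then:*

*(i) The bid $\beta(v)$ minimizes $\Lambda(\cdot|v)$. For $v\le \hat v$, the minimum is $p(\beta(v)-l)$.*

*(ii) The function $\beta$ is continuous in $(v,l,m,u)$ and increases strictly from $l$ to $u$ on $[l,\hat v]$.*

*(iii) We have $\beta(v)\le v$, strictly if $v>l$. If $p\ge\frac12$ and $v\le\hat v$, then $\beta(v)-l\ge(1-p)(v-l)$.*

This is the bidding function in Proposition 1 of Kasberger (2022). The two branches of (3) are his equations (3) and (4), and the solution is at most $m$ exactly when $v$ is at most his cutoff $m+p(m-l)$.

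### 3.2 Equilibrium Existence

**Theorem 1** (Kasberger, 2022). *Assume (C). For every $n\ge2$ and every $F$ as in Section 2.1, there is an aggregate moment equilibrium $(\beta^{\mathrm{AGG}},l^\star,m^\star,u^\star)$ in which $\beta^{\mathrm{AGG}}(\cdot|l^\star,m^\star,u^\star)$ is strictly increasing on $[\underline v,\overline v]$.*

The idea is to treat $p$ as the unknown. By Proposition 1, the bids are strictly increasing and have the right range if $l=\underline v$ and $\hat v=\overline v$. With $d=\overline v-\underline v$, these requirements can be solved explicitly:

$$l=\underline v,\qquad u=l+(1-p)d,\qquad m=l+(1-p^{1/\alpha})(1-p)d. \tag{4}$$

Only the moment condition remains. As $p\to0$, the belief $m$ approaches $\overline v$. It is then too high, because nobody bids above her value. As $p\to1$, both $m$ and all bids approach $l$, so we must compare rates. By part (iii), the expected winning bid exceeds $l$ by at least a fixed multiple of $1-p$, while $m-l$ is of smaller order. The belief is then too low. It is therefore correct for some $p$ in between.

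**Example 1.** Let the value be $0$ with probability $s\in(0,1)$ and $1$ otherwise. Under (4), the two types bid $0$ and $u$, so the expected winning bid is $(1-s^n)u$. This equals $m$ when $p=s^{n-1}$. Hence $u^\star=1-s^{n-1}$ and $m^\star=(1-s^n)(1-s^{n-1})$.

## 4 Bids at and above the Upper Bound

We now drop (C) and allow every bid in $\mathbb R_+$. The maximal loss of bids below $u$ does not change. For $v\ge l$, a bid $b\ge u$ that is certain to win has maximal loss

$$b-u+J(v),\qquad\text{where } J(v)=\max\{(1-p)(\hat v-v),\ u-m\}. \tag{5}$$

Appendix A.3 verifies both claims. Note that $J(\hat v)=p^{1/\alpha}(u-l)<p(u-l)$. Types just below $\hat v$ therefore do strictly better by bidding slightly above $u$ than by following $\beta^{\mathrm{AGG}}$. Changing the bidding function does not always restore existence.

**Proposition 2.** *Allow all bids in $\mathbb R_+$ and break all ties uniformly. In Example 1 with $n=2$ and $s<\frac12$, no aggregate moment equilibrium has a strictly increasing bidding function.*

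Kasberger's stated reason for discarding bids above $u$ is that the bid $u$ wins for sure. Taking this as the convention also gives an existence result.

**Proposition 3.** *Allow all bids in $\mathbb R_+$ and let each bidder count a tie at $u$ as won. For every $n\ge2$ and every $F$ as in Section 2.1, there is an aggregate moment equilibrium whose bidding function is strictly increasing on $[\underline v,\overline v]$. It equals $\beta^{\mathrm{AGG}}(\cdot|l^\star,m^\star,u^\star)$ below $\overline v$ and jumps to $u^\star$ at $\overline v$.*

Here the belief is chosen to make the highest type indifferent between the solution of (3) and a sure win. It thus differs from the belief in Theorem 1.

## 5 Conclusion

Under (C), existence rests on two Markov bounds for the winning probability and two linear bounds for the bid. The treatment of the highest bid is a substantive part of the model, because a sure win lowers the maximal loss of high types discontinuously. We have not revisited the model with individual moment beliefs or the empirical analysis in Kasberger (2022).

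## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 1

We begin by rewriting the first branch of $L$. For $l\le b\le\min\{m,v\}$,

$$L(b,v)=\max_{b\le x\le m}(v-x)\overline w(x). \tag{6}$$

Indeed, $c=L(b,v)\ge0$ is the larger of the two endpoint values. The function $x\mapsto(v-x)(u-m)^\alpha-c(u-x)^\alpha$ is convex and is nonpositive at $b$ and $m$, so it is nonpositive in between.

It follows that $L$ is nonincreasing in $b$ as long as $b\le v$. On the first branch, the interval in (6) shrinks. On the second, $L$ is a product of nonnegative decreasing factors.

**Lemma 1.** *Assume (C). For $v\ge l$ and $b\in[l,u]$, we have $\Lambda(b|v)\ge\max\{p(b-l),L(b,v)\}$, with equality if $b\le v$.*

*Proof.* For the upper bound, let $b\le v$ and fix a possible $B$. Since $U(b)\ge0$, we need only compare $b$ with bids $x\in[l,v]$. If $x<b$, monotonicity of $w$ and (2) give

$$U(x)-U(b)\le(b-x)w(x)\le p(b-x)\Big(\frac{u-l}{u-x}\Big)^{\alpha}\le p(b-x)\frac{u-l}{u-x}\le p(b-l).$$

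The last step is equivalent to $(u-b)(x-l)\ge0$.

Now let $x\ge b$. If $b\ge m$, then $U(x)\le v-b$ and $U(b)\ge(v-b)\underline w(b)$. If $b<m$, then $U(x)\le L(b,v)$, by (2) and (6) when $x\le m$, and because $U(x)\le v-m$ otherwise. In both cases $U(x)-U(b)\le L(b,v)$.

For the lower bound, take $y<z$ with $l\le y\le m\le z\le u$, and let $B_{y,z}$ be the possible distribution concentrated on $\{y,z\}$. Against it, bids in $(y,z)$ win with probability $((z-m)/(z-y))^\alpha$.

- Against $B_{l,u}$, every bid in $(l,u]$ wins with probability $p$. Comparison with bids just above $l$ gives a loss of at least $p(b-l)$. For $b=l$ this bound is trivial.
- If $b<m$, use $B_{y,u}$ with $b<y\le m$. The bid $b$ earns nothing, so its loss is at least $(v-y)\overline w(y)$. Taking $y=m$ and letting $y\downarrow b$ gives the two terms of $L(b,v)$.
- If $b\ge m$, use $B_{l,z}$ with $z\downarrow b$, or with $z=u$ if $b=u$. Comparison with bids just above $z$ gives a loss of at least $v-z-(v-b)\underline w(z)$, which tends to $L(b,v)$. ∎

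Let $D(b,v)=p(b-l)-L(b,v)$. This function is continuous in all variables, including the belief, and strictly decreasing in $v$. As a function of $b$, it is nonpositive at $l$ and strictly increasing while $b\le v$. It is positive when $b\ge v$ and $b>l$, since $L\le0$ there. Hence it has at most one zero in $[l,u]$, and it is negative before that zero and positive after it. Because

$$D(u,v)=(1-p)(\hat v-v),$$

the zero exists exactly when $v\le\hat v$. For every $v\ge l$ we thus have $D(\beta(v),v)\le0$. This gives $\beta(v)\le v$, strictly if $v>l$.

(i) Write $b^*=\beta(v)$. By Lemma 1, $\Lambda(b^*|v)=L(b^*,v)$. For $l\le b<b^*$, we have $\Lambda(b|v)\ge L(b,v)\ge L(b^*,v)$. If $b^*<b\le u$, then $b^*$ solves (3), so $\Lambda(b|v)\ge p(b-l)>L(b^*,v)$. Bids below $l$ earn zero and are no better than $l$.

(ii) If $v<v'\le\hat v$, then $D(\beta(v),v')<D(\beta(v),v)=0$, so $\beta(v)<\beta(v')$. Also, $\beta(l)=l$ and $\beta(\hat v)=u$. For continuity, note that $\beta(v)$ is always the unique zero of $D(\cdot,\min\{v,\hat v\})$. Along a convergent sequence of parameters, the bids are bounded and each of their accumulation points is a zero for the limiting parameters. By uniqueness, the bids converge to that zero.

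(iii) Only the lower bound remains. If $p\ge\frac12$, then $\overline w\ge p\ge1-p$ and $1-\underline w\ge1-p$. So (3) gives $p(b^*-l)\ge(1-p)(v-b^*)$. Add $(1-p)(b^*-l)$ to both sides. ∎

### A.2 Proof of Theorem 1

For $p\in(0,1)$, define the belief by (4). Then $l<m<u$, $\overline w(l)=p$, and $\hat v=\overline v$. By Proposition 1, the corresponding bidding function $\beta_p$ is strictly increasing on $[\underline v,\overline v]$ and satisfies conditions 1 and 3 of Definition 1. Condition 2 says that

$$\Phi(p):=\mathbb E[\beta_p(V)]-m$$

vanishes. The function $\Phi$ is continuous on $(0,1)$ by Proposition 1(ii) and bounded convergence.

Let $\theta=(\mathbb E[V]-\underline v)/d$. We have $0<\theta<1$, because $V$ falls on each side of the midpoint of $[\underline v,\overline v]$ with positive probability. Proposition 1(iii) yields

$$
\begin{aligned}
\Phi(p)&\le d\,\big[\theta-(1-p^{1/\alpha})(1-p)\big]&&\text{for all } p,\\
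\Phi(p)&\ge d\,(1-p)\big[\theta-(1-p^{1/\alpha})\big]&&\text{for } p\ge\tfrac12.
\end{aligned}
$$

The first bound is negative for $p$ near $0$, and the second is positive for $p$ near $1$. Hence $\Phi$ has a zero in $(0,1)$. ∎

### A.3 Proof of Proposition 2

We first verify the two claims that open Section 4. Under any tie rule, $U(u)$ lies between the left and right limits of $U$ at $u$. The tie rule at $u$ therefore affects neither $\sup_xU(x)$ nor the loss of any other bid. The proof of Lemma 1 with $b=l$ shows that no bid earns more than $L(l,v)=\max\{p(v-l),v-m\}$. The two terms are approached against $B_{l,u}$ and $B_{m,u}$. Subtracting the sure payoff $v-b$ gives (5).

Suppose an equilibrium has $\beta(0)<\beta(1)$. Consistency forces $l=\beta(0)$, $u=\beta(1)$, and $m=s^2l+(1-s^2)u$, so $p=s$. Type $0$ has no loss from bidding $0$, whereas a bid $l>0$ has a positive loss against $B_{l,u}$. Hence $l=0$.

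If $u\ge1$, the bid $u$ earns type $1$ at most zero, so its loss against $B_{0,u}$ is at least $s$. The bid $b=\beta^{\mathrm{AGG}}(1)<1\le u$ has maximal loss $sb<s$, a contradiction.

So $u<1$, and $t=(1-s)(1-u)/2$ is positive. Against $B_{0,u}$, type $1$ earns $1-u-t$ by bidding $u$. Bids just above $u$ earn almost $1-u$, and bids just above $0$ earn almost $s$. Since $s-1+u=su-2t$ and $s<\frac12$,

$$\Lambda(u|1)\ge\max\{t,\ su-t\}\ge\max\{su/2,\ su-t\}>\max\{s^2u,\ su-2t\}=J(1).$$

By (5), a bid slightly above $u$ is strictly better than $u$, again a contradiction. ∎

### A.4 Proof of Proposition 3

We work with beliefs $(0,m,1)$ and rescale at the end. Write $\beta_m$ for the corresponding $\beta^{\mathrm{AGG}}$. Here $p=(1-m)^\alpha$ and $\hat v=1/(1-p)$.

For $v<\hat v$, the bid $\beta_m(v)$ is optimal among bids below $1$ and has maximal loss $p\beta_m(v)$. Among the remaining bids, $1$ is optimal and has maximal loss $J(v)$. The difference $p\beta_m-J$ is continuous and strictly increasing on $[0,\hat v]$, and it runs from $-1$ to $p-(1-m)>0$. It has a unique zero $\tau\in(0,\hat v)$, which is continuous in $m$ by the argument for Proposition 1(ii).

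Define $\gamma_m=\beta_m$ on $[0,\tau)$ and $\gamma_m(\tau)=1$. This function is optimal and strictly increasing on $[0,\tau]$. Let $T=(V-\underline v)/d$, which has mean $\theta\in(0,1)$, and put

$$\psi(m)=\mathbb E[\gamma_m(\tau T)].$$

For each value of $T$, the integrand is continuous in $m$, so $\psi$ is continuous by bounded convergence.

Since $\gamma_m(\tau T)\le T/(1-p)$, we have $\psi(m)\le\theta/(1-p)<m$ for $m$ near $1$.

Now let $m\le\frac12$, so that $p\ge\frac12$, and put $b=\beta_m(\tau)$. Then $pb=J(\tau)\ge1-m\ge\frac12$, so $b\ge\frac12\ge m$. Equation (3) and $\underline w(b)\ge1-m/b$ give

$$\tfrac12\le pb=(\tau-b)(1-\underline w(b))\le\tau m/b\le2\tau m.$$

Concavity of $x^\alpha$ gives $1-p\ge\alpha m\ge m/2$. By Proposition 1(iii), $\psi(m)\ge(1-p)\tau\theta\ge\theta/8$, which exceeds $m$ for $m$ near $0$.

Thus $\psi(m)=m$ for some $m\in(0,1)$. Apply the map $x\mapsto\underline v+xd/\tau$ to values, bids, and the belief. It sends $\tau T$ to $V$ and multiplies all losses by $d/\tau$. Bids below $\underline v$ are no better than $\underline v$, so the image is the required equilibrium. ∎
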